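\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{Capacity and Secrecy of Broadcast Channels\\ with Mutual Causal Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three independent memoryless sources, one common and two private, are sent over a two-receiver discrete memoryless broadcast channel. The receivers reproduce their sources losslessly, one symbol per round, and each sees the symbols that the other has already produced. Both follow their prescribed decoders, but each also tries to predict the other's next symbol. Secrecy is measured by the distortion of these predictions. The capacity region and the exact tradeoff between the two distortions are determined for every finite-alphabet channel in which both receivers have positive capacity. No ordering of the receivers is assumed. The sum rate is limited by the smallest nonnegative function of the input distribution that remains concave when either receiver's mutual information is subtracted from it. The optimal codes use superposition layers that the receivers decode in turn, and $k$ layers approximate this function to within $O(k^{-1/3}\log k)$. On suitable binary-input channels, both private sources can be kept weakly secret at rates that exceed the secrecy capacities by any prescribed factor.
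\end{abstract}

\section{Introduction}
Secrecy can be drawn from a key \cite{Shannon} or from the noise of a broadcast channel \cite{Wyner,CK}. It can be measured by equivocation or, following Yamamoto \cite{Yamamoto}, by the distortion of an adversary. When the adversary also sees the past actions of the legitimate receiver, the optimal use of a key is known \cite{Cuff,SC}. Schieler, Song, Cuff and Poor \cite{SSCP} brought this assumption of causal disclosure to the broadcast channel. They gave lower and upper bounds on the adversary's distortion, and the lower bound was later improved by hybrid coding \cite{SCP}.

The system in \cite{SSCP} is described as a public game. Alice transmits, and then Bob and Eve move in rounds, each watching the other. Only Bob has a source to reproduce, so Eve's moves are of no use to him. In this work both players have sources to reproduce, and each is the other's eavesdropper. A disclosed move then has two effects on the opponent: it helps the opponent predict, and it helps the opponent decode. Even the set of reliable rates is no longer evident.

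Without disclosure, that set is the capacity region of the general broadcast channel \cite{Cover}. The classical inner and outer bounds \cite{Marton,NEG} do not meet, and the characterization in the recent preprint \cite{SS} uses auxiliary alphabets of unbounded size. Inner and outer bounds for two confidential messages appear in \cite{LMSY}. Closer to our setting are receivers that have side information about each other's messages in advance \cite{Tuncel,KS}, receivers with conference links \cite{DS}, and source coding networks in which one decoder watches the output of another \cite{CZ,APW}. In our model nothing is known in advance and there are no extra links. The channel is noisy, and the watching goes both ways.

We solve this model for every finite-alphabet channel in which both receivers have positive capacity. Theorem~\ref{capacity} gives the capacity region, and Theorem~\ref{payoff} gives the full region of payoffs. They show that the best use of the channel is to convert it into one public link and two secure links. The conversion uses many superposition layers. The receiver who is stronger on a given layer decodes it and acts on part of its content. That move tells the weaker receiver just enough to decode the rest of the layer, and both proceed to the next one. Each layer contributes the difference of the two mutual informations to the secure rate of its stronger receiver. The secrecy capacity of \cite{CK} is a single such difference. Here the differences accumulate, and Theorem~\ref{gain} shows that the gain can be an arbitrarily large factor. As a by-product, when Eve has nothing to reproduce, the upper bound of \cite{SSCP} is tight.

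Several ingredients are borrowed. The division of a source into a public and a secure description is from \cite{Cuff}, and the passage from weak secrecy to distortion through Pinsker's inequality is from \cite{SSCP}. Side information is used to shorten the list of candidate codewords as in \cite{Tuncel,KS}, and descriptions of future blocks are sent early as in \cite{CZ,APW}. The converse rests on the sum identity of \cite{CK}. Describing a limit of many rounds by a least function with two concavity properties is an idea of Ma and Ishwar \cite{MI}. The convergence rate is obtained by smoothing, in the manner of Krylov \cite{Krylov}.

\section{Problem Statement}
Alphabets are finite, logarithms are to base two, and $h(\cdot)$ is the binary entropy function. The channel $P_{Y,Z|X}$ is memoryless and is used without feedback. Throughout, $P_{Y|X}$ and $P_{Z|X}$ both have positive capacity. We write $I_Y(p)=I(X;Y)$ and $I_Z(p)=I(X;Z)$ when $X\sim p$.

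Alice observes an i.i.d.\ sequence $S^n$ with $S_i=(S_{0,i},S_{1,i},S_{2,i})\in\Scal$. The three components are independent, with entropies $H_0,H_1,H_2$. Bob must reproduce components $0$ and $1$, and Eve must reproduce components $0$ and $2$. The transmission ends before the first round is played.

\begin{defn}
An $(n,m)$ code consists of a stochastic encoder $P_{X^m|S^n}$ and decoders $g_i,g_i'$. In round $i=1,\dots,n$, Bob and Eve simultaneously make the moves
\[
\hat S_i=g_i(Y^m,\check S^{i-1})\in\Scal_0\times\Scal_1,\qquad
\check S_i=g_i'(Z^m,\hat S^{i-1})\in\Scal_0\times\Scal_2 .
\]
The error probability $P_e$ is the probability that $\hat S_i\ne(S_{0,i},S_{1,i})$ or $\check S_i\neq(S_{0,i},S_{2,i})$ for some $i$.
\end{defn}

Both receivers run the prescribed decoders. Each also predicts the other's private symbol, with full knowledge of the code. Predictions are scored but are not inputs to the decoders. For value functions $\pi_j:\Scal_j\times\Tcal_j\to[0,1]$, the two payoffs of a code are
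\[
\min_{\{t_i\}}\Ebb\Big[\frac1n\sum_{i=1}^n\pi_1\big(S_{1,i},t_i(Z^m,\hat S^{i-1})\big)\Big],\qquad
\min_{\{t_i\}}\Ebb\Big[\frac1n\sum_{i=1}^n\pi_2\big(S_{2,i},t_i(Y^m,\check S^{i-1})\big)\Big].
\]

\begin{defn}
Let $\kappa>0$. The triple $(\kappa,\Pi_1,\Pi_2)$ is achievable if there is a sequence of codes with $n\to\infty$, $m/n\to\kappa$ and $P_e\to0$ whose payoffs have lower limits at least $\Pi_1$ and $\Pi_2$. We call $\kappa$ feasible if $(\kappa,0,0)$ is achievable. The rates per channel use are $R_j=H_j/\kappa$, and $R=R_0+R_1+R_2$.
\end{defn}

The achievable set is closed, by a diagonal argument. When no error occurs, both receivers know $S^{i-1}$ in round $i$, and the past moves are functions of it. Replacing the past moves by $S^{i-1}$ therefore changes each payoff by at most $P_e$, and we make this replacement in the proofs. The problem of \cite{SSCP} is the case $H_0=H_2=0$, $\kappa=1$.

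\section{Main Results}
We need one quantity for each private source and one for the channel. For $j=1,2$ and $r\ge0$, let
\[
\Gamma_j(r)=\max_{P_{V|S_j}:\,H(S_j|V)\le r}\ \min_{t(v)}\Ebb[\pi_j(S_j,t(V))].
\]
This is the payoff that a secret key of rate $r$ buys in \cite{Cuff}. By the support lemma \cite{EGK}, the alphabet of $V$ may be bounded, so the maximum is attained and $\Gamma_j$ is upper semicontinuous. It is nondecreasing and, by time sharing, concave. Hence it is continuous. For $r\le H_j$ there is a maximizer with $H(S_j|V)=r$, because erasing $V$ at random raises $H(S_j|V)$ continuously and cannot lower the payoff. The value $\Gamma_j(H_j)=\min_t\Ebb[\pi_j(S_j,t)]$ is the unconditional payoff.

\begin{defn}
A $k$-layering is a collection of finite random variables with $(U_0,\dots,U_k)-X-(Y,Z)$. Write $U^t=(U_0,\dots,U_t)$, with $U^{-1}$ constant, and put
\[
a_t=I(U_t;Y|U^{t-1}),\qquad b_t=I(U_t;Z|U^{t-1}),\qquad c_t=\min\{a_t,b_t\}.
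\]
The link rates of the layering are
\[
A=\sum_{t=1}^k[a_t-b_t]^+,\qquad B=\sum_{t=1}^k[b_t-a_t]^+,\qquad C=\sum_{t=0}^kc_t .
\]
Let $\Lcal_k$ be the set of such triples $(A,B,C)$, and let $\Lcal$ be the closure of $\bigcup_k\Lcal_k$. Let $F_k(p)$ be the supremum of $\sum_{t=1}^k\max\{a_t,b_t\}$ over $k$-layerings with $U_0$ constant and $X\sim p$, and let $F=\sup_kF_k$.
\end{defn}

Since $a_t,b_t\le I(U_t;X|U^{t-1})$, all of these quantities are at most $\log|\Xcal|$. In particular $\Lcal$ is compact. The first result is the capacity region.

\begin{thm}\label{capacity}
The ratio $\kappa$ is feasible if and only if, for some input distribution $p$,
\begin{align*}
R_0+R_1&\le I_Y(p),\\
R_0+R_2&\le I_Z(p),\\
R_0+R_1+R_2&\le F(p).
\end{align*}
\end{thm}

The second result adds secrecy.

\begin{thm}\label{payoff}
The triple $(\kappa,\Pi_1,\Pi_2)$ is achievable if and only if, for some $(A,B,C)\in\Lcal$,
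\begin{gather*}
A\le R_1,\qquad B\le R_2,\qquad R_0+R_1+R_2\le A+B+C,\\
\Pi_1\le\Gamma_1(\kappa A),\qquad \Pi_2\le\Gamma_2(\kappa B).
\end{gather*}
\end{thm}

Here $C$ is the rate of the public link, and $A$ and $B$ are the rates of the secure links. The conditions $A\le R_1$ and $B\le R_2$ require each secure link to be filled with source data. Random padding cannot take its place, since the other receiver must eventually see the content in order to keep decoding.

The number of layers is not bounded, and Theorem~\ref{binary} shows that no bound is possible in the definition of $F$. Nevertheless $F$ has a description with no auxiliary variables, and both $F$ and $\Lcal$ can be computed to any given accuracy.

\begin{thm}\label{structure}
Let $d=|\Xcal|$.
\begin{enumerate}[(a)]
\item $F$ is continuous. It is the smallest nonnegative function of $p$ for which $F-I_Y$ and $F-I_Z$ are both concave.
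\item In the definitions of $F_k$ and $\Lcal_k$, each $U_t$ may be restricted to $d+2k+2$ values.
\item There is a constant $\gamma_d$, computable from $d$, such that $F-F_k\le\gamma_d\,k^{-1/3}\log k$ for all $k\geq8$. Every point of $\Lcal$ lies within the same distance of $\Lcal_k$.
\end{enumerate}
\end{thm}

Section~\ref{lower} proves achievability in Theorems~\ref{capacity} and \ref{payoff}, and Section~\ref{upper} proves the converses. Theorem~\ref{structure} is proved in Section~\ref{layers}, without using the coding theorems. The following fact is needed twice.

\begin{lemma}\label{interp}
For a $k$-layering, let $\alpha=\sum_{t\ge1}a_t$, $\beta=\sum_{t\ge1}b_t$ and $M=\sum_{t\ge1}\max\{a_t,b_t\}$. Then
\begin{equation}\label{abc}
(A,B,C)=(M-\beta,\ M-\alpha,\ c_0+\alpha+\beta-M).
\end{equation}
Every number in $[\max\{\alpha,\beta\},M]$ is the value of $M$ for some $k$-layering with the same $\alpha$, $\beta$ and $c_0$.
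\end{lemma}
\begin{proof}
Identity (\ref{abc}) is immediate. Add to $U_0$ an independent coin of bias $\theta$. On heads, replace $U_1$ by $(U_1,\dots,U_k)$ and make the later layers constant. This preserves $\alpha$, $\beta$ and $c_0$. The new value of $M$ is continuous in $\theta$ and equals $\max\{\alpha,\beta\}$ at $\theta=1$.
\end{proof}

\section{Lower Bound}\label{lower}
Both direct parts follow from one statement, in which the secure links need not be full. Unused room on one receiver's link is charged against the secrecy of the other receiver.

\begin{prop}\label{direct}
Let $(A,B,C)\in\Lcal$, and suppose that
\begin{equation}\label{hyp}
0\le r_1\le\min\{A,R_1\},\qquad 0\le r_2\le\min\{B,R_2\},\qquad R-r_1-r_2\le C .
\end{equation}
Then $(\kappa,\Pi_1,\Pi_2)$ is achievable with
\[
\Pi_1=\Gamma_1(\kappa r_1)-\sqrt{\kappa(B-r_2)},\qquad
\Pi_2=\Gamma_2(\kappa r_2)-\sqrt{\kappa(A-r_1)} .
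\]
\end{prop}

The choice $r_1=A$, $r_2=B$ gives the direct part of Theorem~\ref{payoff}.

\begin{proof}[Proof of the direct part of Theorem~\ref{capacity}]
The case $R=0$ is trivial. Otherwise, by closedness, we may increase $\kappa$ slightly and assume $R<F(p)$. Take a layering with $U_0$ constant, $X\sim p$ and $M\ge R$, and append $X$ as a last layer. Then $\alpha=I_Y(p)$, $\beta=I_Z(p)$ and $c_0=0$. By Lemma~\ref{interp} we may arrange that $M=\max\{R,\alpha,\beta\}$. Put $r_1=\min\{A,R_1\}$ and $r_2=\min\{B,R_2\}$.

If $M=R$, then $A=R-\beta\le R_1$ and $B=R-\alpha\le R_2$, so $R-r_1-r_2=C$. If $M=\alpha$, then $B=0$, $C=\beta$ and
\[
R-r_1-r_2=\max\{R-\alpha+\beta,\ R_0+R_2\}\le\beta .
\]
The case $M=\beta$ is symmetric. Thus (\ref{hyp}) holds and $\kappa$ is feasible.
\end{proof}

The rest of this section proves Proposition~\ref{direct}. We first reduce to the case of an actual layering with
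\begin{equation}\label{strict}
R-r_1-r_2<C .
\end{equation}
Take a layering whose link rates $(A',B',C')$ are close to $(A,B,C)$. Put $r_1'=\min\{r_1,A'\}$ and $r_2'=\min\{r_2,B'\}$, so that $R-r_1'-r_2'\le C'+\eps$ with $\eps$ as small as we please. Let $c^*>0$ be the smaller of $I_Y$ and $I_Z$ at the uniform input, and choose a small $\theta$ with $\theta c^*>\eps$.

Now toss a coin of bias $\theta$ and record it in $U_0$. On heads, draw $X$ uniformly, include it in $U_0$, and make the other layers constant. The new link rates are $(1-\theta)A'$, $(1-\theta)B'$ and at least $(1-\theta)C'+\theta c^*$. Replace $\kappa$ by $\kappa/(1-\theta)$ and $r_j$ by $(1-\theta)r_j'$. Then (\ref{hyp}) and (\ref{strict}) hold. As $\eps,\theta\to0$, the new triple $(\kappa,\Pi_1,\Pi_2)$ tends to the original one, which justifies the reduction.

Fix a $k$-layering satisfying (\ref{hyp}) and (\ref{strict}), and a small $\delta>0$. The source is cut into $L=\lceil1/\delta\rceil$ blocks of length $\ell$, and the channel is used in blocks of length $N=\lceil\kappa\ell\rceil$. We let $\ell\to\infty$ first and $\delta\to0$ afterwards. Constants in $O(\delta)$ do not depend on $\ell$ or $\delta$, and estimates are asserted for $\ell$ large.

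\subsection{Channel Code}
Each layer $t\ge0$ has a \emph{public slot} of $\lfloor N[c_t-\delta]^+\rfloor$ bits. Each layer $t\ge1$ also has a \emph{private slot} of $\lfloor N[\,|a_t-b_t|-\delta]^+\rfloor$ bits. Its \emph{owner} is Bob if $a_t\ge b_t$, and Eve otherwise.

For each content of the slots in layers $0,\dots,t$, draw a codeword of length $N$ for layer $t$, letter by letter from $P_{U_t|U^{t-1}}$ given the codewords below it. To send a given content of all slots, Alice passes the $k+1$ selected codewords through the memoryless channel $P_{X|U^k}$.

\begin{lemma}\label{chan}
Fix the content of all slots. With probability tending to one, averaged over the codebook and uniformly in the content, the following hold.
\begin{enumerate}[(a)]
\item The joint type of the selected codewords is within $\delta$ of $P_{U^k}$ in total variation.
\item For each $t\geq0$, either receiver can decode the public slot of layer $t$ when given the contents of the lower layers and the private slot of layer $t$, if there is one.
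\item For each $t\ge1$, the owner of layer $t$ can decode both of its slots when given the contents of the lower layers.
\end{enumerate}
\end{lemma}
\begin{proof}
The selected codewords and the outputs are jointly i.i.d., which gives (a) and the joint typicality of the correct codewords with each output. Given the lower codewords, each competing codeword of layer $t$ is independent of the outputs. By the packing lemma \cite[Ch.~3]{EGK}, joint typicality decoding succeeds if the exponential rate of the number of candidates is below $a_t$ for Bob, or below $b_t$ for Eve. In (b) that rate is below $c_t$, or there is only one candidate. In (c) it is below $c_t+|a_t-b_t|=\max\{a_t,b_t\}$, or there is only one candidate.
\end{proof}

\subsection{Source Code}
For $j=1,2$, let $V_j$ attain $\Gamma_j(\kappa r_j)$ with $H(S_j|V_j)=\kappa r_j$. By the covering lemma \cite[Ch.~3]{EGK}, there is a list of at most $2^{\ell(I(S_j;V_j)+\delta)}$ sequences such that $S_j^\ell$ is jointly typical with one of them with probability tending to one. The \emph{coarse index} names the first such sequence. The \emph{fine index} gives the position of $S_j^\ell$ in the conditionally typical set. We choose the typicality parameter so that the fine index needs at most $\ell(\kappa r_j+\delta)$ bits and typical joint types are within $\delta$ of $P_{S_jV_j}$. The block $S_0^\ell$ is described by a typical-set index of at most $\ell(H_0+\delta)$ bits. Default values are used when typicality fails. Every index is a deterministic function of the source block, so anyone who has seen the block can recompute it.

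Each source block fills one full set of slots. Bob's fine index is written into Bob's private slots, as far as it fits, and any room left is filled with zeros. Eve's fine index is treated likewise. Since $r_1\le A$ and $r_2\le B$, at most $N\,O(\delta)$ bits overflow. The overflow, the two coarse indices and the index of $S_0^\ell$ go into the public slots. They occupy at most $N(R-r_1-r_2+O(\delta))$ bits, so by (\ref{strict}) they fit when $\delta$ is small. For source block $j$, the rest of the public slots is filled with a fresh uniform string $\Theta_j$, and
\begin{equation}\label{dummy}
H(\Theta_j)\ge N\big(C-R+r_1+r_2-O(\delta)\big).
\end{equation}

\subsection{Linking the Codes}
The slots of a source block are sent in different channel blocks. For source block $j\in[1:L]$:
\begin{itemize}
\item the private slot of layer $t$ is sent in channel block $j-t$, for $t=1,\dots,k$;
\item all public slots are sent in channel block $j-k-1$.
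\end{itemize}
The channel blocks are numbered $-k,\dots,L-1$, and unassigned slots contain zeros. Thus $n=L\ell$, $m=(L+k)N$ and $m/n=\kappa+O(\delta)$.

Suppose that the rounds of source block $j$ are about to begin and all earlier moves were correct. Both receivers then know all earlier source blocks, and hence the private slots filled by those blocks. For $t=1,\dots,k+1$, consider channel block $j-t$. Its private slot in a layer $s<t$ is unassigned or comes from source block $j-t+s<j$, so it is known to both. Using Lemma~\ref{chan}(b), each receiver decodes the public slots of layers $0,\dots,t-1$ in order. If $t\le k$, the owner of layer $t$ then uses Lemma~\ref{chan}(c) to obtain the private slot of that layer, which comes from source block $j$. If $t=k+1$, both receivers have obtained all public slots of source block $j$. Each receiver now has the indices needed for its next $\ell$ moves.

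The number of decoding steps does not depend on $\ell$. The first incorrect step, if any, is a typicality failure of the source code or a step that fails although its side information is correct. The slot contents are independent of the channel codebook. By the union bound we may therefore fix a codebook for which, with probability $1-o(1)$, every step is correct and Lemma~\ref{chan}(a) holds in every channel block. We may also require that its codewords use only letters $u^k$ of positive probability, since this holds almost surely. In particular $P_e\to0$.

\subsection{Payoff}
We treat $\Pi_1$. The same argument, with the same codebook, gives $\Pi_2$. The idea is that what Eve decodes already accounts for nearly all the information in her channel output.

Consider one channel block, with slot contents $\omega$, layer-$0$ content $\omega_0$ and output $Z^N$. Let $u^k(i)$ denote the $i$th letters of the selected codewords. Then
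\begin{align*}
I(\omega;Z^N)&\le H(\omega_0)+I(\omega;Z^N|\omega_0)\\
&\le Nc_0+\Ebb\sum_{i=1}^ND\big(P_{Z|U^k=u^k(i)}\,\big\|\,P_{Z|U_0=u_0(i)}\big)\\
&\le N\big(c_0+I(U^k;Z|U_0)+O(\delta)\big)=N\big(B+C+O(\delta)\big).
\end{align*}
The second line uses $I(\omega;Z^N|\omega_0)\le\Ebb\,D(P_{Z^N|\omega}\|P'_{Z^N|\omega_0})$, valid for any kernel $P'$. The third uses Lemma~\ref{chan}(a) and the fact that the divergence is bounded on the support of $U^k$.

Let $\Xi_j$ consist of source block $j$ and $\Theta_j$. The $\Xi_j$ are independent and determine all slots, and the channel blocks are conditionally independent given their contents. Hence
\[
I(\Xi^L;Z^m)\le(L+k)N\big(B+C+O(\delta)\big).
\]
By (\ref{dummy}), $H(\Xi_j)\ge N(C+r_1+r_2-O(\delta))$. Since $k/L=O(\delta)$, we obtain
\begin{equation}\label{count}
\sum_{j=1}^LH(\Xi_j|Z^m,\Xi^{j-1})\ge n\big(\kappa r_1-\kappa(B-r_2)-O(\delta)\big).
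\end{equation}

Let $G_j$ consist of $\Theta_j$, components $0$ and $2$ of source block $j$, and the coarse index of component $1$. Eve's decoder recovers $G_j$ from $(Z^m,\Xi^{j-1})$ with probability $1-o(1)$. By Fano's inequality, $H(G_j|Z^m,\Xi^{j-1})=o(\ell)$. For a round $i$ in block $j$, put $\Omega_i=(Z^m,\Xi^{j-1},G_j,S^{i-1})$. The chain rule turns (\ref{count}) into
\begin{equation}\label{equiv}
\frac1n\sum_{i=1}^nH(S_{1,i}|\Omega_i)\ge\kappa r_1-\kappa(B-r_2)-O(\delta).
\end{equation}

Let $Q$ be uniform on $[1:n]$ and independent of everything else. Put $\tilde S=S_{1,Q}$ and $\Omega=(Q,\Omega_Q)$. Let $\tilde V$ be the letter for round $Q$ of the sequence named by the coarse index of component $1$. Then $\tilde V$ is a function of $\Omega$, and the law of $(\tilde S,\tilde V)$ is within $\delta+o(1)$ of $P_{S_1V_1}$. By (\ref{equiv}) and the continuity of entropy,
\[
I(\tilde S;\Omega|\tilde V)=H(\tilde S|\tilde V)-H(\tilde S|\Omega)\le\kappa(B-r_2)+\eta(\delta),
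\]
where $\eta(\delta)\to0$ as $\delta\to0$. By Pinsker's inequality, the total variation between $P_{\Omega\tilde S}$ and $P_\Omega P_{\tilde S|\tilde V}$ is at most the square root of this bound. Under the latter law, a best prediction from $\Omega$ depends only on $\tilde V$. Therefore
\[
\min_{t(\cdot)}\Ebb[\pi_1(\tilde S,t(\Omega))]\ge\Gamma_1(\kappa r_1)-\delta-o(1)-\sqrt{\kappa(B-r_2)+\eta(\delta)} .
\]
Eve's information $(Z^m,S^{i-1})$ is part of $\Omega_i$, so the payoff obeys the same bound. Letting $\ell\to\infty$ and then $\delta\to0$ proves Proposition~\ref{direct}.\hfill$\square$

\section{Example}
For a binary input, $F$ has a closed form. Identify $p$ with $\Pbb[X=1]$. On $(0,1)$, define the curvature
\[
\rho_Y(q)=-I_Y''(q)=\log e\sum_y\frac{\big(P_{Y|X}(y|1)-P_{Y|X}(y|0)\big)^2}{(1-q)P_{Y|X}(y|0)+qP_{Y|X}(y|1)},
\]
and define $\rho_Z$ likewise. Bob's channel is less noisy than Eve's exactly when $\rho_Y\ge\rho_Z$ \cite{vanDijk}. Let $K(p,q)=\min\{p,q\}-pq$.

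\begin{thm}\label{binary}
For a binary input,
\[
F(p)=\int_0^1K(p,q)\max\{\rho_Y(q),\rho_Z(q)\}\,dq .
\]
If $\rho_Y-\rho_Z$ takes both signs, then $F_k(p)<F(p)$ for every $k$ and every $p\in(0,1)$.
\end{thm}
\begin{proof}
The curvatures are $O(1/(q(1-q)))$, and $K(p,q)\le q(1-q)$. For any continuous $\rho$ of this growth, $\int K(p,q)\rho(q)\,dq$ is the continuous function of $p$ that vanishes at $0$ and $1$ and has second derivative $-\rho$. In particular $I_Y=\int K\rho_Y$ and $I_Z=\int K\rho_Z$.

Call the integral in the theorem $\Psi$. It is nonnegative, and $\Psi-I_Y$ and $\Psi-I_Z$ are concave. So $F\le\Psi$ by Theorem~\ref{structure}(a). By the same theorem, the measure $-F''$ dominates both $\rho_Y\,dq$ and $\rho_Z\,dq$, and hence their maximum. Thus $F-\Psi$ is concave. It is continuous and vanishes at $0$ and $1$, so $F\ge\Psi$.

Suppose that $F_k(p)=F(p)$. By Theorem~\ref{structure}(b), some $k$-layering attains this value. Let $p_t=\Pbb[X=1|U^t]$ and
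\[
w_t(q)=\Ebb[K(p_{t-1},q)-K(p_t,q)].
\]
These functions are continuous, and they are nonnegative because $K(\cdot,q)$ is concave. They satisfy $a_t=\int w_t\rho_Y$, $b_t=\int w_t\rho_Z$ and $\sum_tw_t\le K(p,\cdot)$. The curvatures are positive, so the equality $\sum_t\max\{a_t,b_t\}=\Psi(p)$ forces $\sum_tw_t=K(p,\cdot)$. It also forces each $w_t$ to vanish on $\{\rho_Y>\rho_Z\}$ or on $\{\rho_Y<\rho_Z\}$. If the rational function $\rho_Y-\rho_Z$ takes both signs, some $q^*\in(0,1)$ lies in the closure of both sets. Every $w_t$ vanishes at $q^*$, which contradicts $K(p,q^*)>0$.
\end{proof}

Consider the binary skew-symmetric channel, where $\Pbb[Y=1|X=x]=x/2$ and $\Pbb[Z=1|X=x]=(1+x)/2$. Here $\rho_Y(q)=\rho_Z(1-q)=(\log e)/(q(2-q))$. The function $F$ is concave and symmetric, so the sum capacity with disclosure is
\[
F(\tfrac12)=\log e\int_0^{1/2}\frac{dq}{2-q}=\log\frac43\approx0.415 .
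\]
Without disclosure the sum capacity is below $0.373$ \cite{NEG,JN}.

\subsection*{Discussion of Theorem~\ref{payoff}}
For any channel and any $p$, apply (\ref{abc}) to layerings that end with $X$ and approach $F(p)$. This shows that $(F-I_Z,\,F-I_Y,\,I_Y+I_Z-F)$, evaluated at $p$, lies in $\Lcal$. Both unconditional payoffs are therefore achievable at the rates
\begin{equation}\label{corner}
R_1=F(p)-I_Z(p),\qquad R_2=F(p)-I_Y(p),\qquad R_0\le I_Y(p)+I_Z(p)-F(p).
\end{equation}
For the codes that achieve them, (\ref{equiv}) also gives $\frac1nI(S_1^n;Z^m)\to0$, and likewise $\frac1nI(S_2^n;Y^m)\to0$. Without disclosure, this weak secrecy would limit $R_1$ to the secrecy capacity $\max_{P_{WX}}[I(W;Y)-I(W;Z)]$ \cite{CK}, and $R_2$ to its counterpart. With disclosure, no multiple of these limits applies.

\begin{thm}\label{gain}
For every $\Lambda$ there is a binary-input channel for which, at $p=\frac12$, both rates $R_1$ and $R_2$ in (\ref{corner}) exceed $\Lambda$ times the larger of the two secrecy capacities.
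\end{thm}
\begin{proof}
Put $x=2q-1$. The binary symmetric channel with crossover probability $(1-\theta)/2$ has curvature $\rho_\theta=4\theta^2\log e/(1-\theta^2x^2)$. The span of $\{\rho_\theta:0<\theta<1\}$ is dense in the even continuous functions of $x\in[-1,1]$. Indeed, expansion in powers of $\theta$ shows that a signed measure annihilating every $\rho_\theta$ has vanishing even moments, and so annihilates every even continuous function. For each integer $\nu\ge2$ we can therefore write
\[
\sum_i\lambda_i\rho_{\theta_i}(q)=\cos(2\pi\nu q)+\zeta(q),\qquad|\zeta|\le\nu^{-2},
\]
with finitely many terms. Let $s=1/\sum_i|\lambda_i|$. The channel draws $i$ with probability $s|\lambda_i|$ and shows it to both receivers. It then passes $X$ through the $i$th binary symmetric channel, and gives the result only to Bob if $\lambda_i>0$ and only to Eve if $\lambda_i<0$. Thus $\rho_Y-\rho_Z=s(\cos(2\pi\nu q)+\zeta)$. This takes both signs, so both capacities are positive.

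The function $\varphi=I_Y-I_Z$ satisfies
\[
|\varphi(p)|=s\,\Big|\frac{\cos(2\pi\nu p)-1}{(2\pi\nu)^2}+\int_0^1K(p,q)\zeta(q)\,dq\Big|\le\frac{s}{2\nu^2}.
\]
Since $I(W;Y)-I(W;Z)=\varphi(P_X)-\Ebb\,\varphi(P_{X|W})$, both secrecy capacities are at most $s/\nu^2$. By Theorem~\ref{binary},
\[
R_1=s\int_0^1K(\tfrac12,q)\,[\cos(2\pi\nu q)+\zeta(q)]^+\,dq=s\Big(\frac1{8\pi}+o(1)\Big)
\]
as $\nu\to\infty$. The same estimate holds for $R_2$, with the negative part in place of the positive part.
\end{proof}

Finally, let $H_0=H_2=0$ and $\kappa=1$. The upper bound of \cite[Thm.~8]{SSCP} states that an achievable payoff is at most $\Gamma_1([E]^+)$, where $E=I(W;Y|V)-I(W;Z|V)$ for some $V-W-X-(Y,Z)$ with $H_1\le I(W;Y)$. This bound is achievable. If $E\le0$, any reliable code earns $\Gamma_1(0)$. If $E>0$, take $U_1=W$, and take $U_0=V$ when $I(V;Y)\le I(V;Z)$ and $U_0$ constant otherwise. In both cases $A\ge E$, $B=0$ and $A+C=I(W;Y)$. Proposition~\ref{direct} applies with $r_1=\min\{A,H_1\}$ and $r_2=0$, and gives the payoff $\Gamma_1(r_1)=\Gamma_1(A)\geq\Gamma_1(E)$.

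\section{Upper Bound}\label{upper}
Every code defines a layering, whose layers are the source symbols in the order in which they are played.

\begin{proof}[Proof of the converse of Theorem~\ref{payoff}]
Take an $(n,m)$ code with $P_e\le\frac12$, and put $\eps=h(P_e)+P_e\log|\Scal|$. A decoder that is fed the correct past moves errs with probability at most $P_e$. By Fano's inequality,
\begin{equation}\label{fano}
H(S_{0,i},S_{1,i}|Y^m,S^{i-1})\le\eps,\qquad H(S_{0,i},S_{2,i}|Z^m,S^{i-1})\le\eps .
\end{equation}
Let $e_{1,i}=H(S_{1,i}|Z^m,S^{i-1})$ and $e_{2,i}=H(S_{2,i}|Y^m,S^{i-1})$. Their averages over $i$ satisfy $e_1\le H_1$ and $e_2\le H_2$. For an independent uniform round $J$, the variable $V=(J,Z^m,S^{J-1})$ has $H(S_{1,J}|V)=e_1$. Hence the first payoff is at most $\Gamma_1(e_1)+P_e$. Likewise the second is at most $\Gamma_2(e_2)+P_e$.

Let $Q$ be independent and uniform on $[1:m]$, and let $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$. Define
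\[
U_0=(Q,Y^{Q-1},Z_{Q+1}^m),\qquad U_{2i-1}=(S_{0,i},S_{1,i}),\qquad U_{2i}=S_{2,i}.
\]
Because the channel is memoryless and has no feedback, this is a $2n$-layering. Let $(A,B,C)$ be its link rates. Put $W_t=(U_1,\dots,U_t)$, with $W_0$ constant. The sum identity \cite[Lemma~7]{CK} states that
\[
\sum_{q=1}^mI(Y_q;Z_{q+1}^m|W_t,Y^{q-1})=\sum_{q=1}^mI(Z_q;Y^{q-1}|W_t,Z_{q+1}^m).
\]
Denote this common value by $\Delta_t\ge0$. By the chain rule,
\begin{equation}\label{delta}
H(Y^m|W_t)=mH(Y|U^t)+\Delta_t,\qquad H(Z^m|W_t)=mH(Z|U^t)+\Delta_t .
\end{equation}
Taking differences gives, for $t\ge1$,
\begin{equation}\label{steps}
ma_t=I(U_t;Y^m|W_{t-1})+\Delta_t-\Delta_{t-1},\qquad
mb_t=I(U_t;Z^m|W_{t-1})+\Delta_t-\Delta_{t-1}.
\end{equation}
The correction is the same for both receivers at every step. Consequently
\[
m(a_t-b_t)=H(U_t|Z^m,W_{t-1})-H(U_t|Y^m,W_{t-1}).
\]
By (\ref{fano}), these two entropies lie in the following intervals:
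\[
\begin{array}{c|cc}
&H(U_t|Z^m,W_{t-1})&H(U_t|Y^m,W_{t-1})\\ \hline
t=2i-1&[e_{1,i},\ e_{1,i}+\eps]&[0,\eps]\\
t=2i&[0,\eps]&[e_{2,i}-\eps,\ e_{2,i}]
\end{array}
\]
Summing positive and negative parts separately, we get
\begin{equation}\label{AB}
\Big|\frac mnA-e_1\Big|\le3\eps,\qquad\Big|\frac mnB-e_2\Big|\le3\eps .
\end{equation}

Next, $H(Y^m)\le mH(Y)$ and (\ref{delta}) give $\Delta_0\le ma_0$. In the same way $\Delta_0\le mb_0$, so $\Delta_0\le mc_0$. Summing (\ref{steps}) and using the last column of the table,
\[
m(A+C)=mc_0+m\sum_{t\ge1}a_t\ge I(S^n;Y^m)\ge n(H_0+H_1+H_2-e_2-\eps).
\]
Together with (\ref{AB}), this yields
\begin{equation}\label{total}
\frac mn(A+B+C)\ge H_0+H_1+H_2-4\eps .
\end{equation}

Given a sequence of codes achieving $(\kappa,\Pi_1,\Pi_2)$, pass to a subsequence along which the link rates converge to some $(A,B,C)\in\Lcal$. By (\ref{AB}), $e_1\to\kappa A$ and $e_2\to\kappa B$. The inequalities of the theorem now follow from $e_j\le H_j$, from (\ref{total}), and from the continuity of $\Gamma_j$.
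\end{proof}

\begin{proof}[Proof of the converse of Theorem~\ref{capacity}]
A layering with $X\sim p$ satisfies
\[
A+C\le I_Y(p),\qquad B+C\le I_Z(p),\qquad A+B+C\le F(p).
\]
For the last inequality, treat $U_0$ as an ordinary layer. By compactness and the continuity of $F$, every point of $\Lcal$ satisfies these three inequalities for some $p$. Apply this to the point supplied by Theorem~\ref{payoff}. Then $R\le F(p)$, and
\[
R_0+R_1\le A+B+C-R_2\le A+C\le I_Y(p).
\]
The bound on $R_0+R_2$ is symmetric.
\end{proof}

\section{Number of Layers}\label{layers}
This section proves Theorem~\ref{structure}. All constants in $O(\cdot)$ depend only on $d$ and can be computed from it.

For part (b), take $t=0,1,\dots,k$ in turn. At each value of $U^{t-1}$, change the conditional law of $U_t$, keeping the law of $(U_{t+1},\dots,U_k,X)$ given $U^t$. We must preserve the conditional law of $X$ and the contributions to $H(Y|U^s)$ and $H(Z|U^s)$ for $s\ge t$. These are at most $d+2k+1$ linear constraints, so $d+2k+2$ values suffice by Carath\'eodory's theorem. The surviving values may be relabeled separately for each value of $U^{t-1}$. No $a_s$ or $b_s$ changes.

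\subsection{Two Concavity Conditions}
For $\sigma=1,2$, let $\psi_\sigma=\lambda_\sigma I_Y+\mu_\sigma I_Z$ with $|\lambda_\sigma|,|\mu_\sigma|\le2$. Let $\sigma(t)$ be $1$ for odd $t$ and $2$ for even $t$. For a $k$-layering with $U_0$ constant and $X\sim p$, put $p_t=P_{X|U^t}$ and define its \emph{value} as
\[
\sum_{t=1}^k\big(\lambda_{\sigma(t)}a_t+\mu_{\sigma(t)}b_t\big)=\sum_{t=1}^k\Ebb\big[\psi_{\sigma(t)}(p_{t-1})-\psi_{\sigma(t)}(p_t)\big].
\]
Let $\Phi_k(p)$ be the supremum of the value. Constant layers are allowed, so $0\le\Phi_k\le\Phi_{k+1}\le4\log d$. Let $\Phi=\lim_k\Phi_k$.

\begin{lemma}\label{four}
The following hold for all $k\ge1$.
\begin{enumerate}[(i)]
\item $\Phi_{k+2}-\Phi_k\le(8\log d)/k$.
\item $\Phi_k((1-\tau)p+\tau q)\le\Phi_k(p)+4\tau\log d+8h(\tau)$ for all distributions $p,q$ and all $\tau\in[0,1]$.
\item For $\sigma=1,2$ there is a function $f_\sigma$ with $\Phi_k\le f_\sigma\le\Phi_{k+2}$ such that $f_\sigma-\psi_\sigma$ is concave.
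\item If $\Psi-\psi_1$ and $\Psi-\psi_2$ are concave, then $\Phi\le\Psi-\inf\Psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In a $(k+2)$-layering, some $t\in[2:k+1]$ has $I(U_t;X|U^{t-1})\le(\log d)/k$. Merge layers $t-1$, $t$ and $t+1$ into one. In the value, only the coefficients of $a_t$ and $b_t$ change, each by at most $4$.

(ii) Take a layering with input law $(1-\tau)p+\tau q$. Generate from $X$ a binary variable $J$ with $\Pbb[J=1]=\tau$, $P_{X|J=0}=p$ and $P_{X|J=1}=q$. Then
\[
a_t-I(U_t;Y|U^{t-1},J)=I(U_t;J|U^{t-1})-I(U_t;J|U^{t-1},Y).
\]
The absolute values of these differences sum to at most $2H(J)$, and the same holds for $Z$. So the value is at most $(1-\tau)\Phi_k(p)+\tau\Phi_k(q)+8h(\tau)$.

(iii) Let
\[
f_\sigma(p)=\psi_\sigma(p)+\sup\Ebb[(\Phi_k-\psi_\sigma)(P_{X|U})],
\]
where the supremum is over finite $U$ with $X\sim p$. The supremum is an upper concave envelope, so $f_\sigma-\psi_\sigma$ is concave and $f_\sigma\ge\Phi_k$. For the other inequality, use $U$ as layer $\sigma$ and a constant as layer $3-\sigma$. Continue with a nearly optimal $k$-layering for each value of $U$.

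(iv) The posteriors $p_t$ form a martingale. By Jensen's inequality, the $t$th term of the value is at most $\Ebb[\Psi(p_{t-1})-\Psi(p_t)]$, and these terms telescope.
\end{proof}

By (iii), $\Phi-\psi_1$ and $\Phi-\psi_2$ are limits of concave functions. By (iv), $\Phi$ is the smallest nonnegative function for which both are concave. For $\psi_1=I_Y$ and $\psi_2=I_Z$, inserting constant layers shows that $\Phi_k\le F_k\le\Phi_{2k}$, so $\Phi=F$.

If $p'\to p$, we may write $p'=(1-\tau)p+\tau q$ with $\tau\to0$. Then (ii) gives $\limsup F(p')\le F(p)$. Since $F$ is concave and nonnegative, also $F(p')\ge(1-\tau)F(p)$. Thus $F$ is continuous, and part (a) is proved.

\subsection{Rate of Convergence}
\begin{lemma}\label{rate}
For $k\ge8$, $\Phi-\Phi_k\le\eps_k$, where $\eps_k=O(k^{-1/3}\log k)$ does not depend on $p$, $\psi_1$, $\psi_2$ or the channel.
\end{lemma}
\begin{proof}
The functions $f_1$ and $f_2$ of Lemma~\ref{four} differ by $O(1/k)$, and each has one of the two concavity properties. We smooth $f_1$ and correct it so that it has both.

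Fix an explicit, twice continuously differentiable probability density with compact support in the relative interior of the simplex, and let $q$ have this density. Let $\tau=k^{-1/3}$, and write $\bar u(p)=\Ebb\,u((1-\tau)p+\tau q)$. This operation preserves concavity. Differentiating the density shows that the second derivative of $\bar u$ along any unit direction is $O(\tau^{-2}\sup|u|)$. Hence there is a number $\eta=O(\tau^{-2}/k)$ for which $\bar f_1-\bar f_\sigma-\eta\|p\|_2^2$ is concave for $\sigma=1,2$.

The function $I_Y-\bar I_Y$ is concave. Indeed, up to affine terms, it is an average of sums of terms
\[
-s\log s+((1-\tau)s+\tau s')\log((1-\tau)s+\tau s'),
\]
where $s$ and $s'$ are the probabilities of one output letter under $p$ and $q$. The second derivative in $s$ is $\log e$ times $-1/s+(1-\tau)^2/((1-\tau)s+\tau s')$, which is not positive. With $J$ as in the proof of Lemma~\ref{four}(ii), the identity $I(X;Y)=I(J;Y)+I(X;Y|J)$ gives $|I_Y-\bar I_Y|\le\tau\log d+h(\tau)$. The same statements hold for $Z$.

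Put $\xi=(I_Y-\bar I_Y)+(I_Z-\bar I_Z)$ and $\Psi=\bar f_1+2\xi-\eta\|p\|_2^2$. For $\sigma=1,2$,
\[
\Psi-\psi_\sigma=\big(\bar f_\sigma-\bar\psi_\sigma\big)+\big(\bar\psi_\sigma-\psi_\sigma+2\xi\big)+\big(\bar f_1-\bar f_\sigma-\eta\|p\|_2^2\big).
\]
All three terms are concave, the middle one because $|\lambda_\sigma|,|\mu_\sigma|\le2$. Since $\bar f_1\ge0$, Lemma~\ref{four}(iv) gives $\Phi\le\bar f_1+O(h(\tau)+\eta)$. By parts (i)--(iii) of that lemma, $\bar f_1\le\Phi_k+O(1/k+h(\tau))$. Finally, $h(\tau)=O(k^{-1/3}\log k)$ and $\eta=O(k^{-1/3})$.
\end{proof}

Lemma~\ref{rate} gives $F-F_k\le\eps_k$. It remains to treat $\Lcal$. Let $\Dcal_k(p)$ be the set of vectors
\[
\Big(\sum_{t\ge1}a_t,\ \ \sum_{t\ge1}b_t,\ \ \sum_{t\text{ odd}}a_t+\sum_{t\ge2\text{ even}}b_t\Big)
\]
of $k$-layerings with $U_0$ constant and $X\sim p$. This set is convex, because a coin independent of $X$ can be placed in $U_1$. Its support function in a unit direction $(v_1,v_2,v_3)$ is $\Phi_k(p)$ for
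\[
\psi_1=(v_1+v_3)I_Y+v_2I_Z,\qquad\psi_2=v_1I_Y+(v_2+v_3)I_Z .
\]
By Lemma~\ref{rate} and the separation theorem for convex sets, every point of $\bigcup_j\Dcal_j(p)$ is within $2\eps_k$ of a point of $\Dcal_k(p)$.

Now take any layering, with $\alpha,\beta,M$ as in Lemma~\ref{interp}. Insert constant layers so that, for $t\ge1$, we have $a_t\ge b_t$ when $t$ is odd and $b_t\ge a_t$ when $t$ is even. The vector displayed above then equals $(\alpha,\beta,M)$. Conditionally on each value of $U_0$, replace the later layers by $k$ layers whose vector is within $2\eps_k$ of the conditional vector.

The resulting $k$-layering has the same $c_0$. Its sums $\alpha'$ and $\beta'$ are within $2\eps_k$ of $\alpha$ and $\beta$, and $M'\ge M-2\eps_k$. Since $\max\{\alpha',\beta'\}\le M+2\eps_k$, Lemma~\ref{interp} lets us arrange that $|M'-M|\le2\eps_k$. By (\ref{abc}), each link rate has moved by at most $6\eps_k$. Passing to the closure proves part (c).\hfill$\square$

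\section{Conclusion}
When two receivers reproduce independent sources losslessly and see each other's past moves, both the reliable rates and the secrecy payoffs are governed by one family of public and secure links. Disclosure gives each adversary more to predict from, but it also lets each receiver decode further, and the secure rates can far exceed the secrecy capacities. The converse uses an identity that is specific to two receivers. We have not treated three or more receivers, correlated sources, lossy reproduction, or receivers who falsify their moves.

\end{document}
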